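# A square-root law for iterative splitting methods applied to random linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Novati, Tagliaferro and Zennaro (2024) embedded the Jacobi and Gauss-Seidel methods in a large class of splitting methods, ordered by refinement. They proved that this order ranks convergence rates when the Jacobi matrix is nonnegative, and observed the same ranking on random matrices of mixed sign. We determine the rate of every splitting method when the off-diagonal entries of the $n\times n$ Jacobi matrix are independent and centered, with variances comparable to $1/n$ and Bernstein-type moment bounds. For any splitting mask chosen independently of the entries, the spectral radius equals, up to an error that vanishes in probability as $n\to\infty$, the square root of the radius that the same mask gives for the matrix of variances. An asymptotic Stein-Rosenberg theorem for the whole class follows, together with a two-sided estimate of the gain from a refinement. For equal variances, in the convergent range, one explicit equation gives the limiting rates of the principal methods and places the alternate full triangular methods strictly between forward and symmetric Gauss-Seidel.

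## 1. Introduction

Consider a linear system
$$Ax=\mathbf b,\qquad A=I-B\in\mathbb R^{n\times n},$$
scaled so that its Jacobi matrix $B=L+U$ has zero diagonal. Here $L$ and $U$ are strictly lower and strictly upper triangular. When $B\ge O$, the Stein-Rosenberg theorem [10] says that the Jacobi and Gauss-Seidel methods converge together, the latter at least as fast as the former. For mixed signs there is no such rule. For the classical example
$$A=\begin{bmatrix}1&2&-2\\1&1&1\\2&2&1\end{bmatrix},$$
the Jacobi matrix is nilpotent and the forward Gauss-Seidel matrix has spectral radius $2$.

Novati, Tagliaferro and Zennaro [8] placed both methods in a much larger class. A *splitting mask* $\mathcal M=\{M_1,\dots,M_d\}$ is an ordered tuple of nonzero $0$-$1$ matrices whose sum is the all-ones matrix. The Hadamard products $B_p=M_p\circ B$ define the iteration
$$x_p^{(k+1)}=\sum_{q<p}B_qx_q^{(k+1)}+\sum_{q\ge p}B_qx_q^{(k)}+\mathbf b,\qquad p=1,\dots,d. \tag{1.1}$$
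Its iteration matrix is $\mathcal B=(I-\mathcal L)^{-1}\mathcal U$, where the block matrices $\mathcal L$ and $\mathcal U$ represent the first and the second sum. We write
$$\rho_{\mathcal M}(B):=\rho(\mathcal B).$$
Jacobi is the case $d=1$, and the splitting $\{U,L\}$ is called the T$_U$-method. Suitable masks reproduce the nonzero eigenvalues of forward, backward and symmetric Gauss-Seidel [8, Section 6].

**Definition 1.1.** A mask $\mathcal M'$ *refines* $\mathcal M$ if it is obtained from $\mathcal M$ by finitely many operations of two kinds: a cyclic shift of the tuple, or the replacement of one element by two consecutive elements having the same sum.

This is the refinement of [8] without its nondegeneracy condition. In particular, every mask refines the Jacobi mask.

For $B\ge O$ with $\rho(B)<1$, refinement never increases the spectral radius [8, Section 3]. The experiments in [8, Section 8] show the same ranking for random entries of mixed sign, where that theorem does not apply. We ask why this happens, and what the convergence rate of an arbitrary splitting is on such a matrix.

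We use the following model. For fixed $\Lambda\ge1$ and $0<\alpha\le 1/2$, assume that:

- **(H1)** the entries $b_{ij}$, $i\ne j$, are real, independent and centered;
- **(H2)** their variances satisfy $1/(\Lambda n)\le s_{ij}\le\Lambda/n$;
- **(H3)** $\mathbb E|b_{ij}|^q\le s_{ij}(q\Lambda n^{-\alpha})^{q-2}$ for all integers $q\ge3$.

The model includes Gaussian, uniform and random-sign entries. It also includes randomly sparsified sign matrices with about $n^{2\alpha}$ nonzero entries per row. The *variance matrix* is $S=(s_{ij})$, with zero diagonal. Masks are deterministic, but they may depend on $n$ in any way, and $d$ may be as large as $n^2$.

Under these hypotheses our main result, Theorem 3.5, states that
$$\rho_{\mathcal M}(B)-\sqrt{\rho_{\mathcal M}(S)}\longrightarrow0\quad\text{in probability as }n\to\infty. \tag{1.2}$$
Since $S$ is nonnegative, the comparison theory for nonnegative matrices carries over to $B$ in the limit.

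For the Jacobi mask, results of the form (1.2) are known. They go back to Geman [5] and Bai and Yin [2] for identically distributed entries. Alt, Erdős and Krüger [1] treat dense matrices with a variance profile as in (H2), with the error bound $n^{-1/2+\varepsilon}$. Bordenave, Chafaï and García-Zelada [3] need only two moments in the identically distributed case, and Hachem and Louvaris [6] extend their upper bound to more general profiles.

These results do not apply to $\mathcal B$, whose entries are dependent polynomials of unbounded degree in those of $B$. We expand its characteristic polynomial over walks and obtain the upper bound by the moment method, in the tradition of [2, 4, 5]. For the lower bound we prove that one trace $\operatorname{tr}\mathcal B^k$, with $k$ of order $\log n$, is asymptotically Gaussian and hence rarely small. Gaussian limits for traces of fixed powers are used in [3, 6], and for growing powers of Wigner matrices they are due to Sinai and Soshnikov [9]. The main task here is to make the estimates uniform over all masks.

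Section 2 contains the deterministic tools. Section 3 proves (1.2) and measures the effect of refinement. Section 4 computes explicit rates for equal variances, and Section 5 proves a one-sided comparison with Jacobi for symmetric matrices with small entries and random signs. Section 6 compares our formulas with the experiments of [8], and Section 7 concludes.

## 2. Delays and the spectrum of a splitting

### 2.1. A determinant formula

An *arc* is a pair $e=(i,j)$ with $i\ne j$. Its *level* $\ell(e)$ is the index $p$ for which $(M_p)_{ij}=1$. Two arcs $e=(i,j)$ and $f=(j,k)$ are *consecutive*, and their *delay* is
$$\delta(e,f):=\begin{cases}1&\text{if }\ell(f)\ge\ell(e),\\0&\text{otherwise.}\end{cases}$$
Let $W_B(z)$ be the matrix indexed by arcs with
$$W_B(z)_{e,f}:=z^{\delta(e,f)}b_f$$
for consecutive $e,f$, and with all other entries zero.

**Lemma 2.1.** *For every mask and every $B$ with zero diagonal,*
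$$\det(I-z\mathcal B)=\det(I-W_B(z)).$$
*In particular, $\mathcal B$ has at most $n^2$ nonzero eigenvalues, counted with multiplicity.*

*Proof.* Since $\det(I-\mathcal L)=1$, the left side is $\det(I-\mathcal L-z\mathcal U)$. Index the block matrices by pairs $(p,j)$ and, with brackets denoting indicators, put
$$X_{(p,j),f}=z^{[\ell(f)\ge p]}\,b_f\,[f\text{ starts at }j],\qquad Y_{f,(q,k)}=[\ell(f)=q]\,[f\text{ ends at }k].$$
Then $XY=\mathcal L+z\mathcal U$ and $YX=W_B(z)$, and $\det(I-XY)=\det(I-YX)$. The last polynomial has degree at most $n^2$. ∎

A *path* $\gamma$ of length $|\gamma|=m$ is a sequence of $m$ consecutive arcs, with repetitions allowed. We write $b^\gamma$ and $s^\gamma$ for the products of the corresponding entries of $B$ and $S$, and $w(\gamma)$ for the sum of its $m-1$ delays.

A *loop* is a sequence of consecutive arcs that returns to its initial index, called its *root*. For a loop, $w(\gamma)$ also includes the delay from the last arc to the first. Levels cannot decrease strictly all around a loop, so $w(\gamma)\ge1$. We have
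$$\operatorname{tr}W_B(z)^m=\sum_{\text{loops},\ |\gamma|=m}b^\gamma z^{w(\gamma)}. \tag{2.1}$$

The next lemma uses the Frobenius norm.

**Lemma 2.2.** *For any random $B$ with zero diagonal and finite moments, any $R>0$ and any $m\ge1$,*
$$\mathbb P\big(\rho_{\mathcal M}(B)\ge1/R\big)\le\mathbb E\max_{|z|\le R}\|W_B(z)^m\|_F^2\le(m+1)\max_{|z|=R}\mathbb E\|W_B(z)^m\|_F^2.$$

*Proof.* If $\rho_{\mathcal M}(B)\ge1/R$, then by Lemma 2.1 the matrix $W_B(z)$ has the eigenvalue $1$ for some $|z|\le R$. Markov's inequality gives the first bound.

Write $W_B(z)^m=\sum_{j=0}^mW_jz^j$. By the Cauchy-Schwarz inequality, its squared norm on the disc is at most $(m+1)\sum_j\|W_j\|_F^2R^{2j}$. The last sum is the mean of $\|W_B(z)^m\|_F^2$ over the circle $|z|=R$. ∎

### 2.2. Splittings of the variance matrix

Let $S$ satisfy (H2), let $n\ge3$, and put
$$\theta(t):=\rho(W_S(t)),\qquad t>0.$$
Parametrized Perron roots are a classical tool for Gauss-Seidel methods; see, for example, Varga [12]. Below, $c$ and $C$ denote positive constants that never depend on $n$ or on the mask, and $a\asymp a'$ means $ca'\le a\le Ca'$.

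**Lemma 2.3.** *Let $1/\tau\le t\le\tau$. With constants depending only on $\Lambda$ and $\tau$, we have $\theta(t)\asymp1$ and:*

*(a) for all indices $u,v$ and all $m\ge1$, the paths $\gamma$ of length $m$ from $u$ to $v$ satisfy $\sum_\gamma s^\gamma t^{w(\gamma)}\le C\theta(t)^m/n$;*

*(b) $\operatorname{tr}W_S(t)^m\asymp\theta(t)^m$ for all $m\ge3$;*

*(c) $c\le t\theta'(t)/\theta(t)\le1$.*

*Proof.* Write $W=W_S(t)$. Its row sums are $\asymp1$, hence so is $\theta$. Every entry of $W^3$ is a sum of $n-2$ or $n-1$ terms of order $n^{-3}$, and is therefore $\asymp n^{-2}$. Thus $W$ is primitive, and its right and left Perron vectors $h,h^*$ can be normalized so that all their entries are $\asymp1$.

It follows that the row sums of $W^j$ are $\asymp\theta^j$ for every $j\ge0$. Writing $W^m=W^{m-3}W^3$ gives
$$(W^m)_{e,f}\asymp\theta^mn^{-2},\qquad m\ge3.$$
This proves (b). For (a) with $m\ge3$, fix an arc $e$ ending at $u$ and sum over the arcs $f$ ending at $v$. The cases $m=1,2$ follow directly from (H2).

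The numbers
$$p_{ef}:=\frac{h^*_eW_{e,f}h_f}{\theta\,(h^*)^Th}\asymp n^{-3} \tag{2.2}$$
form a probability distribution on consecutive pairs. Differentiating the simple eigenvalue $\theta$ gives
$$t\theta'/\theta=\sum p_{ef}\,\delta(e,f).$$
Every loop of length three contains a delay equal to $1$. Hence at least $n(n-1)(n-2)/3$ pairs have delay $1$, which proves (c). ∎

**Lemma 2.4.** *There is a unique $t_0>0$ with $\theta(t_0)=1$. It lies in $[1/\tau_0,\tau_0]$, where $\tau_0$ depends only on $\Lambda$. Moreover,*
$$\rho_{\mathcal M}(S)=1/t_0,\qquad\theta(1)=\rho(S).$$

*Proof.* By Lemma 2.3(c), $\theta$ is strictly increasing.

A path $e_1,\dots,e_{2m}$ with a given initial index is determined by $e_2,e_4,\dots,e_{2m}$. If all its delays vanish, these $m$ arcs have strictly decreasing levels, so the path is determined by their unordered set. There are at most $n^{2m}/m!$ such paths. Bounding the row sums of $W_S(t)^{2m}$ gives
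$$\theta(t)^{2m}\le\Lambda^{2m}(1/m!+t),\qquad t\le1.$$
Choosing first $m$ and then $t$, in terms of $\Lambda$ alone, makes this less than $1$.

Next, $\log\theta=\lim_m m^{-1}\log\operatorname{tr}W_S(t)^m$ is a convex function of $\log t$, as in Kingman [7]. By Lemma 2.3(c) at $t=1$, we get $\theta(t)\ge\theta(1)t^c$ for $t\ge1$. This proves the assertions about $t_0$.

For $|z|<t_0$, entrywise comparison gives $\rho(W_S(z))<1$, whereas $I-W_S(t_0)$ is singular. Lemma 2.1 yields $\rho_{\mathcal M}(S)=1/t_0$. Finally, $\theta(1)$ does not depend on the mask, and for the Jacobi mask $\theta(t)=t\theta(1)$. Hence $\theta(1)=\rho(S)$. ∎

From now on we take $\tau=2\tau_0$. By Lemma 2.3(c) there is $\kappa\in(0,1]$, depending only on $\Lambda$, such that
$$\theta(ut_0)\le u^\kappa,\qquad 1/2\le u\le1. \tag{2.3}$$

## 3. The case of independent centered entries

Throughout this section (H1)-(H3) hold and $n$ is large. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ uniformly over the masks and over the distributions allowed by $\Lambda$ and $\alpha$.

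### 3.1. A moment estimate

Consider a family $\gamma_1,\dots,\gamma_q$ consisting only of paths or only of loops. A path of length $m$ makes $m+1$ *visits* to indices, and a loop makes $m$.

Call the family *admissible* if every arc it uses is used at least twice in total. By (H1), only admissible families can have $\mathbb E\,b^{\gamma_1}\cdots b^{\gamma_q}\ne0$. In an admissible family every visited index is visited at least twice. Its *excess* is
$$g:=\sum_{v\text{ visited}}(\text{number of visits to }v-2)\ge0.$$

**Lemma 3.1.** *Fix positive lengths $m_1,\dots,m_q$ with sum $N$, and let $1/\tau\le t\le\tau$. Summing over the admissible families of loops with these lengths and excess $g$, we have*
$$\sum\mathbb E|b^{\gamma_1}\cdots b^{\gamma_q}|\;t^{(w(\gamma_1)+\dots+w(\gamma_q))/2}\le(CN)^{12g+16q}\,n^{-\alpha g}\,\theta(t)^{N/2}.$$
*For paths the same bound holds with an additional factor $n^q$.*

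*Proof.* Call an index *special* if it is visited at least three times, is the root of a loop, or is an endpoint of a path. Suppose there are $V$ special indices, receiving $R$ visits in total. Then
$$V\le g+2q,\qquad R=2V+g\le3g+4q.$$
Cut the family at all these visits. This produces $R'$ *segments*, where $R'=R$ for loops and $R'=R-q$ for paths.

A nonspecial visited index has exactly two visits. By admissibility they have the same incoming arc and the same outgoing arc. Follow both visits backwards and forwards until special indices are reached. They lie at the same position in two identical segments, and these are different occurrences because the visits are different.

Group identical segments into classes, and let $P$ be the number of classes. By the preceding observation, different classes share no arc. Each class is of one of two types:

- two copies of a path with no repeated arc;
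- $\nu\ge3$ copies of a single arc.

In particular, the expectation factorizes over the classes.

The *shape* of the family records the positions of the special visits, their partition according to the index visited, and the partition of the segments into classes. For a given $R$, each of these data has at most $(2N)^R$ values. Hence there are at most $2(2N)^{3(3g+4q)}$ shapes.

A family of a given shape is determined by its special indices, chosen in at most $n^V$ ways, and by one path for each class. By Lemma 2.3(a), the sum for a class of the first type and of length $m$ is at most $C\theta^m/n$. By (H3), a class of the second type contributes at most $(\Lambda/n)(N\Lambda n^{-\alpha})^{\nu-2}$. In both cases, a class of $\nu$ segments of length $m$ contributes at most
$$(CN)^\nu\,\theta^{\nu m/2}\,n^{-1-\alpha(\nu-2)}.$$
The delays at special visits contribute at most $\tau^{R/2}$. Thus the sum for one shape is at most $(CN)^R\theta^{N/2}n^E$, where
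$$E=V-P-\alpha(R'-2P)=-(1-2\alpha)(P-V)-\alpha(R'-2V).$$

For loops every special index starts a segment, so $P\ge V$ and $E\le-\alpha g$. For paths at most $q$ special indices fail to start a segment, so $P\ge V-q$ and $E\le q-\alpha g$. Multiplying by the number of shapes completes the proof. ∎

When $q$ is fixed and $N=O(\log n)$, these bounds form a geometric series in $g$ with ratio $n^{-\alpha+o(1)}$.

### 3.2. The upper bound

**Proposition 3.2.** *If $m=O(\log n)$ and $1/\tau\le t\le\tau$, then for large $n$*
$$\mathbb E\max_{|z|^2\le t}\|W_B(z)^m\|_F^2\le n^4\theta(t)^m. \tag{3.1}$$
*Consequently, for every fixed $u\in[1/2,1)$, w.h.p. $\rho_{\mathcal M}(B)<(ut_0)^{-1/2}$.*

*Proof.* The entry $(W_B(z)^m)_{e,f}$ is the sum of $z^{\delta(e,e_1)+w(\gamma)}b^\gamma$ over the paths $\gamma=(e_1,\dots,e_m)$ that follow $e$ and have $e_m=f$. In the expansion of the squared Frobenius norm, each pair of paths occurs for at most $n$ choices of $e$. For $|z|^2=t$, Lemma 3.1 with $q=2$ gives
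$$\mathbb E\|W_B(z)^m\|_F^2\le (Cm)^{32}n^3\theta(t)^m.$$
Lemma 2.2 now yields (3.1).

Take $t=ut_0$ and let $m$ be a sufficiently large multiple of $\log n$. By (2.3) the right side of (3.1) is at most $1/n$, and the first inequality of Lemma 2.2 applies. ∎

### 3.3. The lower bound

Loops with a prescribed total delay $k$ can be very long. We first show that the long ones can be discarded. Put $J=\lceil6/\kappa\rceil$ and
$$X_k:=t_0^{k/2}\sum_{m\le Jk}\frac1m\sum_{\substack{\text{loops},\ |\gamma|=m\\ w(\gamma)=k}}b^\gamma.$$

**Lemma 3.3.** *W.h.p., for all $k\ge2\log_2n$,*
$$\Big|\frac{t_0^{k/2}}k\operatorname{tr}\mathcal B^k-X_k\Big|\le\frac Cn.$$

*Proof.* Let $m_0=\lceil(12/\kappa)\log_2n\rceil$. For each $m\in[m_0,2m_0)$, the inequality
$$\max_{|z|^2\le t_0/2}\|W_B(z)^m\|_F\le2^{-\kappa m/4} \tag{3.2}$$
fails with probability at most $n^42^{-\kappa m/2}\le n^{-2}$, by (2.3) and (3.1). Hence w.h.p. it holds throughout this range. Every larger integer is a sum of integers in the range, so (3.2) then holds for all $m\ge m_0$.

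On this event $|\operatorname{tr}W_B(z)^m|\le n2^{-\kappa m/4}$ for $m\ge m_0$. The series $\sum_m\operatorname{tr}W_B(z)^m/m$ therefore converges uniformly on the disc $|z|^2\le t_0/2$. It vanishes at $0$, and by Lemma 2.1 its sum is $-\log\det(I-z\mathcal B)$. Its coefficient of $z^k$ is thus $\operatorname{tr}\mathcal B^k/k$.

By (2.1), the terms with $m\le Jk$ contribute $t_0^{-k/2}X_k$ to this coefficient. Since $Jk\ge m_0$, Cauchy's estimate bounds the remaining contribution, multiplied by $t_0^{k/2}$, by
$$2^{k/2}\,n\sum_{m>Jk}2^{-\kappa m/4}\le Cn2^{-k}\le C/n.\qquad∎$$

**Lemma 3.4.** *Fix $K\ge2$. There is a deterministic integer $k$, depending on $S$ and on the mask, such that $k\ge K\log_2n$, $k=O(\log n)$, and w.h.p. $|X_k|\ge(\log n)^{-2}$.*

*Proof.* A *cycle* is a loop with no repeated index, considered up to rotation. Give each loop or cycle $\Gamma$ the weight $\omega(\Gamma)=s^\Gamma t_0^{w(\Gamma)}$. Since $\theta(t_0)=1$, Lemma 2.3(a) gives, for every index $v$ and every length $m$,
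$$\sum_{\text{cycles }\Gamma\ni v,\ |\Gamma|=m}\omega(\Gamma)\le C/n. \tag{3.3}$$

*Choice of $k$.* Let $m=\lceil(2K/\kappa)\log_2n\rceil$. By Lemma 2.3(b), the loops of length $m$ have total weight at least $c$. Those with a repeated index have total weight at most $Cm^2/n$: choose two positions and their common index, and apply Lemma 2.3(a) to the two resulting paths. Hence the cycles of length $m$ have total weight at least $c/m$.

By (2.3), those with $w(\Gamma)\le\kappa m/2$ have total weight at most
$$2^{\kappa m/2}\operatorname{tr}W_S(t_0/2)^m\le C2^{-\kappa m/2}\le Cn^{-K}.$$
Therefore, for some integer $k$ with $\kappa m/2<k\le m$, the cycles of length $m$ and total delay $k$ have weight at least $c/m^2$. This $k$ has the required size, and $m\le Jk$.

Define the following sums over cycles:
$$\sigma^2:=\sum_{|\Gamma|\le Jk,\ w(\Gamma)=k}\omega(\Gamma),\qquad \mu:=\frac12\sum_{2|\Gamma|\le Jk,\ 2w(\Gamma)=k}\omega(\Gamma).$$
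The choice of $k$ and (3.3) show that
$$\mu,\ \sigma^2,\ \sigma^{-1}=O(\log n). \tag{3.4}$$

*Moments.* Fix $q$ and expand $\mathbb EX_k^q$ over admissible families of $q$ loops. There are at most $(Jk)^q$ choices of lengths. By Lemma 3.1 with $t=t_0$, the families of positive excess contribute $O(n^{-\alpha/2})$.

In a family of excess zero, every visited index has exactly one incoming and one outgoing arc, each used twice. The arcs therefore form disjoint cycles. Each cycle $\Gamma$ is traversed either once by each of two loops or twice by a single loop. After summing over the roots and including the factors $1/m$ in $X_k$, these two cases contribute $\omega(\Gamma)$ and $\omega(\Gamma)/2$, respectively.

The excess-zero contribution is thus a sum over partitions of $\{1,\dots,q\}$ into pairs and singletons, with disjoint cycles assigned to the blocks. By (3.3), intersecting pairs of cycles of length at most $Jk$ have total product weight at most $n(CJk/n)^2$. Together with (3.4), this shows that dropping the disjointness requirement changes the sum by at most $n^{-1+o(1)}$. Hence, for a standard normal variable $Z$,
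$$\mathbb EX_k^q=\sum_{j}\binom q{2j}(2j-1)!!\,\sigma^{2j}\mu^{q-2j}+O(n^{-\alpha/2})=\mathbb E(\mu+\sigma Z)^q+O(n^{-\alpha/2}).$$

*Conclusion.* By the binomial formula and (3.4), every moment of $(X_k-\mu)/\sigma$ converges to the corresponding moment of $Z$. This holds along any sequence of masks and allowed distributions. The distribution functions therefore converge uniformly to the normal one. The event $|X_k|<(\log n)^{-2}$ confines $(X_k-\mu)/\sigma$ to a deterministic interval of length $O(1/\log n)$, so its probability tends to zero. ∎

**Theorem 3.5 (Square-root law).** *Assume (H1)-(H3). For every $\varepsilon>0$,*
$$\lim_{n\to\infty}\ \max_{\mathcal M}\ \mathbb P\Big(\big|\rho_{\mathcal M}(B)-\sqrt{\rho_{\mathcal M}(S)}\big|>\varepsilon\Big)=0,$$
*where the maximum is over all splitting masks of all orders.*

*Proof.* By Lemma 2.4, $\sqrt{\rho_{\mathcal M}(S)}=t_0^{-1/2}\le\tau_0^{1/2}$. The upper bound follows from Proposition 3.2 with $u$ close to $1$.

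For the lower bound, fix $K\ge2$ and take $k$ from Lemma 3.4. Lemmas 2.1, 3.3 and 3.4 give, w.h.p.,
$$n^2\rho_{\mathcal M}(B)^k\ge|\operatorname{tr}\mathcal B^k|\ge t_0^{-k/2}/n.$$
Since $k\ge K\log_2n$, we obtain $\rho_{\mathcal M}(B)\ge2^{-3/K}t_0^{-1/2}$. The constant $K$ is arbitrary. ∎

**Remark 3.6.** The maximum cannot be moved inside the probability. Let $b_{ij}=\pm\sqrt{r/n}$ with independent fair signs and fixed $r>0$. Split $B$ into the matrix $B_1$ of its positive entries and the matrix $B_2$ of its negative entries. Then
$$\mathcal B=\begin{bmatrix}B_1&B_2\\B_1^2&B_1B_2+B_2\end{bmatrix},\qquad\operatorname{tr}\mathcal B^2=\operatorname{tr}(B_1B_2)^2+O(n^{3/2}).$$
By Chebyshev's inequality, w.h.p. there are $(1+o(1))n^4/16$ loops of length four with signs $+,-,+,-$. Hence $\operatorname{tr}\mathcal B^2\sim r^2n^2/16$. Since $\mathcal B$ has order $2n$, its spectral radius tends to infinity, however small $r$ is.

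### 3.4. Acceleration of convergence

Let $\bar\delta(\mathcal M)$ be the *mean delay*, that is, the average of $\delta(e,f)$ over all consecutive pairs. It determines the effect of a refinement up to constant factors.

**Theorem 3.7.** *Assume (H1)-(H3), and let $\mathcal M'$ refine $\mathcal M$. Then $\Delta:=\bar\delta(\mathcal M)-\bar\delta(\mathcal M')\ge0$, and*
$$\rho_{\mathcal M}(B)-\rho_{\mathcal M'}(B)=\chi\,\Delta\,\big(1-\rho(S)\big)+o(1)$$
*in probability, uniformly in the two masks. Here $\chi$ is deterministic and lies between two positive constants depending only on $\Lambda$.*

*Proof.* By Theorem 3.5, it suffices to prove the identity without error term for $\sqrt{\rho_{\mathcal M}(S)}-\sqrt{\rho_{\mathcal M'}(S)}$. This deterministic statement adds up along a chain of operations, so we consider a single operation.

Moving $M_d$ to the front replaces $\delta(e,f)$ by
$$\delta(e,f)+[\ell(e)=d]-[\ell(f)=d].$$
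This is a diagonal similarity of $W_S(t)$. It also preserves $\bar\delta$, because every arc has $n-1$ predecessors and $n-1$ successors.

Splitting one element gives new delays $\tilde\delta\le\delta$, so $\Delta\ge0$. Let $\tilde\theta$ and $\tilde t_0$ belong to the new mask. For $0\le u\le1$, let $\theta_u$ be the Perron root at $t=t_0$ with exponents $(1-u)\delta+u\tilde\delta$. Estimate (2.2) remains valid, since its proof only needs exponents in $[0,1]$. Differentiation gives
$$\frac{d}{du}\log\theta_u=-\log t_0\sum p_{ef}\,\big(\delta(e,f)-\tilde\delta(e,f)\big).$$
Hence $\log\tilde\theta(t_0)=-\chi_1\Delta\log t_0$ with $\chi_1\asymp1$. Applying Lemma 2.3(c) to $\tilde\theta$ and to $\theta$, we find
$$\log\tilde t_0-\log t_0=\chi_2\Delta\log t_0,\qquad\log t_0=-\chi_3\log\rho(S),$$
with $\chi_2,\chi_3\asymp1$. The numbers $t_0$, $\tilde t_0$ and $\rho(S)$ are all $\asymp1$. The mean value theorem now gives
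$$t_0^{-1/2}-\tilde t_0^{-1/2}=\chi\Delta(1-\rho(S)),\qquad\chi\asymp1.\qquad∎$$

When an element is replaced by $M',M''$, in this order, $\Delta$ is the sum of the entries of $M''M'$ divided by $n(n-1)^2$, the diagonals of both factors being set to zero. Theorem 3.7 is therefore a quantitative counterpart of the nondegeneracy condition in [8], which requires the corresponding product of pieces of $B$ to be nonzero.

Since every mask refines the Jacobi mask, we obtain a Stein-Rosenberg theorem.

**Corollary 3.8.** *Assume (H1)-(H3) and $\rho(S)\to r$, and let $\mathcal M'$ refine $\mathcal M$. Then $\rho(B)\to\sqrt r$ in probability. Up to errors that vanish in probability:*

- *if $r<1$, then $\rho_{\mathcal M'}(B)\le\rho_{\mathcal M}(B)\le\sqrt r$;*
- *if $r=1$, then $\rho_{\mathcal M'}(B)=\rho_{\mathcal M}(B)=1$;*
- *if $r>1$, then $\rho_{\mathcal M'}(B)\ge\rho_{\mathcal M}(B)\ge\sqrt r$.*

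*In particular, any prescribed splitting method converges w.h.p. if $r<1$ and fails to converge w.h.p. if $r>1$.*

## 4. The triangular and the alternate triangular methods

Let $L_c^{(j)}$ and $U_c^{(j)}$ retain only the $j$-th column of $L$ and of $U$. We consider four splittings from [8, Sections 6 and 7] and attach a number $\beta$ to each.

| Method | Splitting | $\beta$ |
|---|---|---|
| T$_U$, after a cyclic shift | $\{L,U\}$ | $0$ |
| forward Gauss-Seidel (fGS) | $\{L_c^{(1)},\dots,L_c^{(n-1)},U\}$ | $1/2$ |
| alternate full triangular column (AFTC$_L$) | $\{L_c^{(1)},U_c^{(n)},\dots,L_c^{(n-1)},U_c^{(2)}\}$ | $3/4$ |
| symmetric Gauss-Seidel (sGS) | $\{L_c^{(1)},\dots,L_c^{(n-1)},U_c^{(n)},\dots,U_c^{(2)}\}$ | $1$ |

The alternate methods were proposed in [8] as competitors of sGS, but the refinement order does not compare them with it. For equal variances the comparison can be settled.

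**Theorem 4.1.** *Assume (H1) and (H3), with $s_{ij}=r/n$ for $i\ne j$ and fixed $0<r<1$. The spectral radius of each method in the table converges in probability to $\rho_\beta=t^{-1/2}$, where $t>1$ is the unique solution of*
$$r=\int_0^\infty\frac{dy}{Q_\beta(y)},\qquad Q_\beta(y):=y^2+2\big(\beta+(1-\beta)t\big)y+t. \tag{4.1}$$
*These limits satisfy*
$$\rho_1<\rho_{3/4}<\rho_{1/2}<\rho_0<\sqrt r.$$

*Proof.* The integral equals $1$ at $t=1$ and decreases strictly to $0$ as $t\to\infty$. For $t>1$ it increases strictly with $\beta$. It also exceeds $1/t$, because $Q_\beta(y)<t(y+1)^2$ for $y>0$. This proves uniqueness and the inequalities.

Let $t$ solve (4.1). It suffices to find a positive vector $h$ with $W_S(t)h=(1+o(1))h$ uniformly in the entries. Indeed, then $\theta(t)\to1$, so $t_0\to t$ by Lemma 2.3(c), and Theorem 3.5 applies.

For the first, second and fourth splittings, take $h_{(i,j)}=f_L(j/n)$ if $i>j$ and $h_{(i,j)}=f_U(j/n)$ if $i<j$, with $f_L,f_U$ positive and continuous on $[0,1]$. Put $F(x)=\int_0^xf_L$ and $G(x)=\int_x^1f_U$. Reading off the delays and passing from Riemann sums to integrals, we see that it is enough to solve
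$$\begin{array}{lll}
\{L,U\}:& f_L=rt(F+G),& f_U=r(F+tG),\\
\text{fGS}:& f_L=r(F+tG),& f_U=r(F+tG),\\
\text{sGS}:& f_L=r(F+tG),& f_U=r(F+G).
\end{array}$$
Solve the linear system $F'=f_L$, $G'=-f_U$ with $F(0)=0$ and $G(0)=1$. As long as $G>0$, the function $F$ increases, and in each case $y=F/G$ satisfies
$$y'=rQ_\beta(y),\qquad y(0)=0.$$
The first zero of $G$ is the point where $y$ becomes infinite. By (4.1) this point is $x=1$. Thus $G(1)=0$ and $f_L,f_U>0$ on $[0,1]$, as required.

For AFTC$_L$, an arc $(i,j)$ has level $2j-1$ if $i>j$ and level $2(n+1-j)$ if $i<j$. Divide the levels by $2n$. If an arc has normalized level $x$, the levels of its successors fill the two intervals $[0,x]$ and $[0,1-x]$ with spacing $1/n$, up to endpoint errors $O(1/n)$. With $h_e=f(\ell(e)/2n)$, we therefore need a positive continuous solution of
$$f(x)=r\int_0^xf(v)\,dv+r\int_0^{1-x}t^{[v\ge x]}f(v)\,dv.$$
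For $x\le1/2$ put $F(x)=\int_0^xf$ and $G(x)=\int_x^{1-x}f$. The equation becomes
$$f(x)=r(2F+tG),\qquad f(1-x)=r(2F+G). \tag{4.2}$$
Accordingly, solve
$$F'=r(2F+tG),\qquad G'=-r\big(4F+(1+t)G\big),\qquad F(0)=0,\quad G(0)=1.$$
Now $y=2F/G$ satisfies $y'=2rQ_{3/4}(y)$, so the first zero of $G$ is $x=1/2$. The two formulas in (4.2) agree there and define the required function $f$. ∎

**Remark 4.2.** Evaluating the integral turns (4.1) into
$$r=\rho_\beta\,\frac{\zeta}{\sinh\zeta},\qquad\cosh\zeta=\beta\rho_\beta+\frac{1-\beta}{\rho_\beta},$$
with $\zeta\ge0$ or $\zeta\in i(0,\pi/2)$, the quotient being $1$ at $\zeta=0$.

For equal variances, $\theta$ is unchanged when the numbering of the indices is reversed. It is also unchanged when the mask is transposed and its order is reversed, since this reverses each loop and preserves its delays. Hence backward Gauss-Seidel has the limit $\rho_{1/2}$, and all four alternate full triangular methods of [8] have the limit $\rho_{3/4}$.

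## 5. The case of symmetric matrices with random signs

Symmetric matrices violate (H1). For them we prove only the comparison with Jacobi, but the sparsity pattern and the variance profile are now unrestricted.

**Theorem 5.1.** *Let $B$ be symmetric with zero diagonal. Suppose that the entries $b_{ij}$, $i<j$, are independent, symmetrically distributed and bounded in modulus by $a_n$. For every mask, every $m\ge1$ and every $0<\lambda\le1$,*
$$\mathbb P\big(\rho_{\mathcal M}(B)\ge\lambda\big)\le(m+1)\,n^2\,\lambda^{-2m}\,\mathbb E\rho(B)^{2m}. \tag{5.1}$$
*If moreover $a_n\sqrt{\log n}\to0$ and $\rho(B)\to\rho_J<1$ in probability, then for every $\varepsilon>0$*
$$\max_{\mathcal M}\mathbb P\big(\rho_{\mathcal M}(B)\ge\rho_J+\varepsilon\big)\to0.$$

*Proof.* Every monomial in the entries of $B$ has nonnegative expectation. We may therefore compare second moments term by term, as in the classical majorant principle. For $|z|=1/\lambda\ge1$ and $e=(i,j)$,
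$$\sum_f\mathbb E\big|(W_B(z)^m)_{e,f}\big|^2\le\lambda^{-2m}\sum_{\gamma,\gamma'}\mathbb E\,b^\gamma b^{\gamma'}=\lambda^{-2m}\,\mathbb E(B^m\mathbf 1)_j^2,$$
where $\gamma,\gamma'$ range over all paths of length $m$ starting at $j$. Sum over $e$ and use $\|B^m\mathbf 1\|_2^2\le n\rho(B)^{2m}$. Lemma 2.2 gives (5.1).

Talagrand's inequality [11] states that a convex $1$-Lipschitz function of independent variables in $[-1,1]$ differs from its median by at least $u$ with probability at most $4e^{-u^2/16}$. The function $\rho(B)=\|B\|_2$ is convex and $\sqrt2$-Lipschitz in the entries above the diagonal. Hence
$$\big(\mathbb E\rho(B)^{2m}\big)^{1/2m}\le\operatorname{median}\rho(B)+Ca_n\sqrt m=\rho_J+o(1)$$
for $m=O(\log n)$. We may assume $\lambda=\rho_J+\varepsilon\le1$. Taking for $m$ a sufficiently large multiple of $\log n$ in (5.1) completes the proof. ∎

## 6. Numerical examples

In Class 1 of [8, Section 8], the off-diagonal coefficients are uniform in $[-1,1]$, and each row of $B$ is scaled to have absolute sum $\phi=0.9$, with $n=100$. Replacing the random row sums by their mean gives independent entries with
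$$r=\rho(S)=\frac{4\phi^2}{3(n-1)}\approx0.01091.$$
This replacement is an approximation, and for fixed $\phi$ the value of $r$ tends to zero with $n$. The following comparison is therefore a consistency check and not an instance of Theorem 4.1. No parameter is fitted. The observed values are the averages reported in [8], and the speedup is $\log\rho_{\mathcal M}(B)/\log\rho(B)$.

| Method | Predicted radius | Observed radius | Predicted speedup | Observed speedup |
|---|---|---|---|---|
| Jacobi | 0.1044 | 0.1096 | 1 | 1 |
| T$_U$ | 0.0551 | 0.0571 | 1.283 | 1.295 |
| fGS | 0.0413 | 0.0427 | 1.410 | 1.430 |
| AFTC$_L$ | 0.0313 | 0.0327 | 1.533 | 1.548 |
| sGS | 0.00698 | 0.00757 | 2.198 | 2.210 |

The radii agree within 9% and the speedups within 1.5%. Remark 4.2 is also consistent with the nearly identical averages reported in [8] for the four alternate methods.

## 7. Conclusions

Under (H1)-(H3), the asymptotic rate of any splitting method chosen independently of the matrix is determined by the same method applied to the variance matrix. The refinement order therefore ranks these methods in the limit, although the entries have mixed signs. When $\rho(S)$ stays below and away from $1$, a refinement gives a nonvanishing gain exactly when it lowers the mean delay by a nonvanishing amount.

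We have not obtained a rate of convergence in Theorem 3.5. For symmetric random matrices, the limiting radius and the comparison between two general refinements are left open.
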